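\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\MC}{\textsc{Max-Cut}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Sticky Brownian Rounding for \MC{} via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbasi-Zadeh, Bansal, Guruganesh, Nikolov, Schwartz and Singh showed that Sticky Brownian rounding is a $0.861$-approximation for \MC, and that it finds a cut of value $1-O(\sqrt{\varepsilon})$ on instances of value $1-\varepsilon$. Their proof expresses the probability of cutting an edge through gamma and hypergeometric functions, estimates these numerically, and treats nearly antipodal vectors by a separate asymptotic analysis.

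We give a short proof that can be checked entirely by hand. The second guarantee, in the explicit form $1-\sqrt{\varepsilon}$, is one application of Cauchy--Schwarz. For the first, we keep their conformal map but never evaluate the integral it produces. Integration by parts bounds that integral from below by a rational function of the angle, which is accurate enough to give $0.861$.
\end{abstract}

\section{Introduction}

A semidefinite relaxation of \MC{} assigns a unit vector to each vertex, and a rounding algorithm must turn these vectors into signs. The random hyperplane of Goemans and Williamson~\cite{GW} separates two vectors at angle $\theta$ with probability $\theta/\pi$, so its analysis is an exercise in calculus. Abbasi-Zadeh et al.~\cite{ABGNSS} proposed a different method, \emph{Sticky Brownian rounding}, in which each vertex follows a Brownian motion until it reaches $-1$ or $+1$. The algorithm is as easy to state as hyperplane rounding, but its analysis is considerably heavier. Our aim is to close most of this gap.

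\subsection{Our Results and Techniques}

We reprove the main theorem of~\cite{ABGNSS}, with an explicit constant in its second part. Edge weights are non-negative and normalized to sum to $1$, and $\OPT$ is the weight of a maximum cut.

\begin{theorem}[{\cite[Theorem 1]{ABGNSS}}]\label{thm:main}
Sticky Brownian rounding outputs a cut of expected weight at least $0.861\cdot\OPT$. If $\OPT\ge 1-\varepsilon$, then the expected weight is at least $1-\sqrt{\varepsilon}$.
\end{theorem}

Let $P(\theta)$ be the probability that the algorithm separates two vectors at angle $\theta$. The new ingredient is the following estimate.

\begin{theorem}\label{thm:rational}
If $\theta=\frac{\pi}{2}(1+d)$ with $0\le d\le 1$, then
\[
\frac{\theta}{\pi}\ \ge\ P(\theta)\ \ge\ L(d):=\frac12+\frac{3d}{20}+\frac{14\,d}{5(9-d^2)} .
\]
\end{theorem}

This one inequality replaces the special function identities, the numerical estimates and the asymptotic calculation of~\cite{ABGNSS}. Their exact hypergeometric formula for $P$ is no longer needed, but we recover it in a few lines in Appendix~\ref{app:exact}. We do not treat their results on other constraint satisfaction problems or on side constraints.

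\subsection{Overview}

For one edge, the algorithm is a planar Brownian motion stopped on the boundary of a rhombus. The second moment of the stopping point already gives the $1-\sqrt{\varepsilon}$ guarantee (Section~\ref{sec:analysis}).

For the ratio, we map the disc to the rhombus and obtain a random angle $\psi$ such that
\[
P(\theta)=\frac12+\frac1\pi\,\E[\psi],
\qquad\text{while}\qquad
\frac{\theta}{\pi}=\frac12+\frac12\,\E[\sin\psi]
\]
(Section~\ref{sec:conformal}). Thus Brownian and hyperplane rounding differ only as $\frac2\pi\psi$ differs from $\sin\psi$. Integration by parts computes the moments of $\sin\psi$ exactly, so we would like to bound $\arcsin$ by a polynomial. The square root singularity of $\arcsin$ at $\pm1$ makes low degree bounds too lossy. However, integration by parts also gives $(9-d^2)\,\E[\psi]=\E[\Phi(\sin\psi)]$ for a function $\Phi$ in which this singularity cancels. A bound of degree five on $\Phi$ then proves Theorem~\ref{thm:rational} (Section~\ref{sec:parts}).

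\subsection{Related Work}

The closest work is~\cite[Section 2]{ABGNSS}. The reduction to a rhombus and the use of the Schwarz--Christoffel integral are theirs. We verify directly the little that we need about this integral, which does not include injectivity. Eldan and Naor~\cite{EN} gave a short proof that a \emph{slowed-down} process attains the Goemans--Williamson ratio. That is a different algorithm, and their result does not give Theorem~\ref{thm:main}; we borrow their description of the basic process by hitting times. Our integration by parts formula~\eqref{eq:stein} is, after a change of variable, the Stein identity for a Beta distribution; see D\"obler~\cite{Dobler} and Goldstein and Reinert~\cite{GR}. The passage from single edges to the whole cut is the standard one of~\cite{GW}.

\section{Brownian Rounding for \MC{} via Integration by Parts}

\subsection{SDP Relaxation and Rounding Algorithm}

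Given a graph $G=(V,E)$ with weights $\mu_{ij}$, let $(\bw_i)_{i\in V}$ be unit vectors in $\mathbb{R}^{|V|}$ maximizing
\[
\sum_{\{i,j\}\in E}\mu_{ij}\,\frac{1-\bw_i\cdot\bw_j}{2}.
\]
The maximum is at least $\OPT$. Let $\bB_t$ be a standard Brownian motion in $\mathbb{R}^{|V|}$, and set
\[
\tau_i=\inf\{t:|\bw_i\cdot\bB_t|=1\},\qquad \sigma_i=\bw_i\cdot\bB_{\tau_i}\in\{-1,1\}.
\]
The algorithm outputs the cut $\{i:\sigma_i=1\}$. Between consecutive freezing times, the unfrozen coordinates $\bw_i\cdot\bB_t$ form a Brownian motion whose covariance is their Gram matrix. So this is the process of~\cite[Section 2.1]{ABGNSS}, and as there, we analyze it in continuous time.

\subsection{Analysis of the Algorithm}\label{sec:analysis}

Fix vertices $i,j$ whose vectors form an angle $\theta$, so that $P(\theta)=\Pr[\sigma_i\ne\sigma_j]$. Negating $\bw_j$ negates $\sigma_j$, hence
\begin{equation}\label{eq:sym}
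P(\pi-\theta)=1-P(\theta).
\end{equation}
Let $\tau=\min(\tau_i,\tau_j)$, $X=\bw_i\cdot\bB_\tau$ and $Y=\bw_j\cdot\bB_\tau$. After time $\tau$ one of the two coordinates is frozen and the other is a bounded martingale. Optional stopping gives
\begin{equation}\label{eq:stop}
1-2P(\theta)=\E[\sigma_i\sigma_j]=\E[XY].
\end{equation}

\begin{lemma}\label{lem:sqrt}
For every $\theta\in[0,\pi]$, we have $1-P(\theta)\le\sqrt{(1+\cos\theta)/2}$.
\end{lemma}

\begin{proof}
Since $\max(|X|,|Y|)=1$, we have $1+XY=|X+Y|$. By~\eqref{eq:stop}, Cauchy--Schwarz and Wald's identity,
\[
4\bigl(1-P(\theta)\bigr)^2=\bigl(\E|X+Y|\bigr)^2\le\E(X+Y)^2=\|\bw_i+\bw_j\|^2\,\E[\tau]\le 2(1+\cos\theta),
\]
where the last step uses $\E[\tau]\le\E[\tau_i]=1$.
\end{proof}

The second edge estimate is a consequence of Theorem~\ref{thm:rational}, and is proved in Section~\ref{sec:ratio}.

\begin{corollary}\label{cor:ratio}
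For every $\theta\in[0,\pi]$, we have $P(\theta)\ge 0.861\cdot(1-\cos\theta)/2$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Summing Corollary~\ref{cor:ratio} over the edges gives the first claim. If $\OPT\ge1-\varepsilon$, then $\sum\mu_{ij}(1+\bw_i\cdot\bw_j)/2\le\varepsilon$. By Lemma~\ref{lem:sqrt} and concavity of the square root, the expected weight of the uncut edges is at most $\sqrt\varepsilon$.
\end{proof}

\subsection{Conformal Mapping}\label{sec:conformal}

Clearly $P(0)=0$ and $P(\pi)=1$, so assume $0<\theta<\pi$. Put $a=\theta/\pi$ and $d=2a-1$. Let $\psi$ be a random variable on $(-\pi/2,\pi/2)$ with density
\begin{equation}\label{eq:density}
p(x)\ \propto\ (1+\sin x)^{(a-1)/2}(1-\sin x)^{-a/2}.
\end{equation}

\begin{lemma}\label{lem:angle}
$P(\theta)=\frac12+\frac1\pi\,\E[\psi]$.
\end{lemma}

We use the classical Brownian solution of the Dirichlet problem.

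\begin{fact}[{see \cite[Theorem 3.12]{MP}}]\label{fact}
Let $R$ be a closed convex polygon in the plane, and let $Q$ be continuous on $\partial R$. Let $h(z)$ be the expected value of $Q$ at the first point of $\partial R$ hit by Brownian motion started at $z$. Then $h$ is harmonic in the interior of $R$, continuous on $R$, and equal to $Q$ on $\partial R$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Identify the span of the two vectors with $\mathbb{C}$, so that $\bw_i=e^{i\theta/2}$ and $\bw_j=e^{-i\theta/2}$; a dot still denotes the real inner product. Apply Fact~\ref{fact} to
\[
R=\{z:|z\cdot\bw_i|\le1,\ |z\cdot\bw_j|\le1\},\qquad Q(z)=(z\cdot\bw_i)(z\cdot\bw_j).
\]
By~\eqref{eq:stop}, $1-2P(\theta)=h(0)$. On the closed unit disc define, with principal branches,
\[
F(z)=C\int_0^z(1-\zeta^2)^{-a}(1+\zeta^2)^{a-1}\,d\zeta,
\]
where $C>0$ is chosen so that $F(1)=1/\cos(\theta/2)$. At $\zeta=tz$ the integrand has modulus at most $(1-t^2)^{-\max(a,1-a)}$. So $F$ is continuous on the closed disc, and it is holomorphic inside.

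Consider the arc $z=e^{i\phi}$ from $i$ to $1$, where $\phi=\pi/4-x/2$ and $|x|\le\pi/2$. On it, $1-z^2=2\sin\phi\;e^{i(\phi-\pi/2)}$ and $1+z^2=2\cos\phi\;e^{i\phi}$. Therefore, for $|x|<\pi/2$,
\[
\frac{d}{dx}F(z)=\frac C4\,(\sin\phi)^{-a}(\cos\phi)^{a-1}\,(-i\,e^{i\theta/2}).
\]
This is a constant multiple of $p(x)$, because $2\sin^2\phi=1-\sin x$ and $2\cos^2\phi=1+\sin x$. It is also orthogonal to $\bw_i$, so $F(z)\cdot\bw_i=F(1)\cdot\bw_i=1$ along the arc. Let $q(x)=F(z)\cdot\bw_j$. Since $F(1)$ is real and $F(i)$ is imaginary, $q(\pm\pi/2)=\pm1$. As $q'$ is proportional to $p$, we get $q'=2p$. In particular $|q|\le 1$, so $F$ maps the arc into $\partial R$, and $Q(F(z))=q(x)$ there.

The maps $z\mapsto-z$ and $z\mapsto\bar z$ commute with $F$ and preserve $R$ and $Q$. Hence $F$ maps the whole circle into $\partial R$, and $Q\circ F$ has the same average on all four quarter circles. The harmonic functions $F\cdot\bw_i$ and $F\cdot\bw_j$ vanish at $0$, so by the maximum principle $F$ maps the open disc into the interior of $R$. Thus $h\circ F$ is harmonic in the disc and continuous on its closure. The mean value property now gives
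\[
h(0)=\frac1\pi\int_{-\pi/2}^{\pi/2}q(x)\,dx=-\frac1\pi\int_{-\pi/2}^{\pi/2}x\,q'(x)\,dx=-\frac2\pi\,\E[\psi].\qedhere
\]
\end{proof}

\subsection{Integration by Parts}\label{sec:parts}

Write $s=\sin x$ and $c=\cos x$. Inside expectations, all functions are evaluated at $x=\psi$.

\begin{lemma}\label{lem:moments}
Let $\Phi(y)=(11-3y^2)\arcsin y+8y\sqrt{1-y^2}$. Then
\[
\E[s]=d,\qquad
\E[sc^2]=\frac{d(1-d^2)}{15},\qquad
\E[s^3c^2]=\frac{38+d^2}{63}\,\E[sc^2],\qquad
(9-d^2)\,\E[\psi]=\E[\Phi(s)].
\]
\end{lemma}

\begin{proof}
The function $cp\propto(1+s)^{a/2}(1-s)^{(1-a)/2}$ vanishes at $\pm\pi/2$, and $(cp)'=(d-s)p/2$. So for smooth $f$ on $[-\pi/2,\pi/2]$, integrating $(fcp)'$ gives
\begin{equation}\label{eq:stein}
d\,\E[f]=\E[sf-2cf'].
\end{equation}
Taking $f=1$ gives $\E[s]=d$. Applying~\eqref{eq:stein} a second time, to $sf-2cf'$, and rearranging,
\[
(1-d^2)\,\E[f]=\E[3c^2f+8scf'-4c^2f''].
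\]
For $f=s$, $f=sc^2$ and $f=x$, the expression in brackets on the right is, respectively,
\[
15sc^2,\qquad sc^2(39-63s^2),\qquad 3c^2x+8sc=\Phi(s)-8x.
\]
These give the other three identities.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $A=19-4\pi$ and $B=\frac{83}{6}-4\pi>0$. For $0\le y\le1$,
\[
\Phi(y)\ \ge\ 4\pi y+y(1-y^2)(A+By^2).
\]
\end{lemma}

\begin{proof}
We have $\Phi'(y)=19\sqrt{1-y^2}-6y\arcsin y$. Apart from the constant term, both $\sqrt{1-y^2}$ and $-y\arcsin y$ have non-positive Taylor coefficients. Hence
\[
\Phi(y)=19y-\frac{31}{6}y^3-\sum_{k\ge2}b_ky^{2k+1},\qquad b_k\ge0.
\]
Since $\Phi(1)=4\pi$, the $b_k$ sum to $B$. Thus $\Phi(y)\ge19y-\frac{31}6y^3-By^5$, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
For $d=1$ all three quantities equal $1$, so let $0\le d<1$. For $x\ge0$ we have
\[
\frac{p(x)}{p(-x)}=\Bigl(\frac{1+s}{1-s}\Bigr)^{d/2}\ge1.
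\]
Consequently, an inequality between odd functions that holds on $[0,\pi/2]$ also holds in expectation.

Applied to $x\le\frac\pi2\sin x$, this gives $\E[\psi]\le\pi d/2$, that is, $P(\theta)\le\theta/\pi$. Applied to Lemma~\ref{lem:poly} with $y=s$, and combined with Lemma~\ref{lem:moments} and $\frac{38}{63}>\frac35$, it gives
\[
(9-d^2)\,\E[\psi]\ \ge\ 4\pi d+\Bigl(A+\frac35B\Bigr)\frac{d(1-d^2)}{15}.
\]
Here $A+\frac35B=27.3-6.4\pi>\frac94\pi$, because $\pi<3.15$. By Lemma~\ref{lem:angle},
\[
P(\theta)\ \ge\ \frac12+\frac{4d+\frac3{20}d(1-d^2)}{9-d^2}=L(d).\qedhere
\]
\end{proof}

\subsection{The Approximation Ratio}\label{sec:ratio}

The function $L$ is convex on $[0,1]$, since its Taylor coefficients are non-negative. Its derivative is
\[
L'(d)=\frac3{20}+\frac{14(9+d^2)}{5(9-d^2)^2}.
\]

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
If $\theta\le\pi/2$, then~\eqref{eq:sym} and the upper bound in Theorem~\ref{thm:rational} give $P(\theta)\ge\theta/\pi\ge(1-\cos\theta)/2$. If $\theta\ge\pi/2$, it suffices to show that
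\[
g(d)=L(d)-0.4305\,\Bigl(1+\sin\frac{\pi d}{2}\Bigr)
\]
is non-negative on $[0,1]$. This function is convex, and on $[0.4,1]$ it satisfies $g''\ge0.4305\cdot\frac{\pi^2}{4}\sin\frac\pi5>0.6$. At $d=\frac12$,
\begin{align*}
g(\tfrac12)&=0.735-0.4305\,\bigl(1+\tfrac1{\sqrt2}\bigr)>8.9\cdot10^{-5},\\
g'(\tfrac12)&=\tfrac3{20}+\tfrac{296}{875}-0.4305\cdot\tfrac{\pi}{2\sqrt2}\in(0,\,0.0102),
\end{align*}
using $\frac1{\sqrt2}<0.70711$ and $1.1107<\frac\pi{2\sqrt2}<1.1108$. By Taylor's theorem, for $d\in[0.4,1]$,
\[
g(d)\ \ge\ g(\tfrac12)-\frac{g'(\frac12)^2}{2\cdot0.6}\ >\ (8.9-8.67)\cdot10^{-5}\ >\ 0.
\]
Finally, $g'(0.4)<0.0102-0.06<0$, so by convexity $g\ge g(0.4)>0$ on $[0,0.4]$.
\end{proof}

\paragraph{Remark.}
Since $L(1)=1$ and $L'(1)=47/80$, convexity also gives $P((1-\delta)\pi)\ge1-1.175\,\delta$ for all $0\le\delta\le\frac12$. This strengthens the estimate $1-\frac4\pi\delta-O(\delta^2)$ of~\cite[Theorem 7]{ABGNSS}.

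\appendix
\section{The Exact Separation Probability}\label{app:exact}

Nothing above depends on this appendix. We show that Lemma~\ref{lem:angle} also yields~\cite[Theorem 4]{ABGNSS}: for $0<a=\theta/\pi<1$ and $\alpha=(1+a)/2$,
\[
1-P(\theta)=\frac{\Gamma(\alpha)}{\Gamma(\frac{1-a}2)\,\Gamma(\frac a2+1)^2}\;
{}_3F_2\Bigl(\alpha,\alpha,\frac a2;\ \frac a2+1,\frac a2+1;\ 1\Bigr).
\]
(The statement there prints one lower parameter as $\frac a2$, which would make the series diverge. The form above agrees with the calculation in their appendix.)

The angle $\chi=\pi/4+\psi/2$ has density $Z^{-1}(\sin t)^{a-1}(\cos t)^{-a}$ on $(0,\pi/2)$, where Euler's beta integral gives $Z=\Gamma(\frac a2)\Gamma(\frac{1-a}2)/(2\sqrt\pi)$. By Lemma~\ref{lem:angle}, $1-P(\theta)=\frac2\pi\int_0^{\pi/2}\Pr[\chi\le t]\,dt$. Writing $(\alpha)_n$ for the rising factorial, the binomial series gives
\[
\Pr[\chi\le t]=\frac1Z\int_0^{\sin t}y^{a-1}(1-y^2)^{-\alpha}\,dy=\frac1Z\sum_{n\ge0}\frac{(\alpha)_n}{n!}\,\frac{(\sin t)^{2n+a}}{2n+a}.
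\]
All terms are positive, so we may integrate term by term. The formula follows from
\[
\int_0^{\pi/2}(\sin t)^{2n+a}\,dt=\frac{\sqrt\pi\,\Gamma(\alpha)}{2\,\Gamma(\frac a2+1)}\cdot\frac{(\alpha)_n}{(\frac a2+1)_n}
\qquad\text{and}\qquad
\frac1{2n+a}=\frac{(\frac a2)_n}{a\,(\frac a2+1)_n}.
\]

\end{document}
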